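\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\top@}{}
\newcommand{\inP}{\xrightarrow{\mathbb P}}

\title{Heaps' law and frequency spectra under martingale prediction: When the strength parameter can diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an infinitely exchangeable sample obeys Heaps' law with exponent $\gamma\in(0,1)$, its frequency spectrum must be asymptotically Sibuya with index $\gamma$. We determine what remains of this rigidity when exchangeability is weakened to the requirement that the predictive distributions form a martingale. Under Heaps' law, the possible deterministic limits of the spectrum along subsequences are exactly the laws $p$ with $\sum_r\min(r,m)p_r\le\{(m-\gamma)/(1-\gamma)\}^{1-\gamma}$ for all $m$. We extend this characterization to predictives that depart from a martingale by a prescribed amount. In the martingale case we also classify the deterministic limits along the full sequence, and show that such a limit and $\gamma$ determine all discovery probabilities to first order. It follows that no martingale predictive reproduces the scaled Ewens--Pitman model with $0<\alpha,\beta<1$. Under Heaps' law and the assumption on the spectrum of Ascolani, Beraha and Favaro, martingale prediction does allow the estimated strength parameter to diverge polynomially, but only with an exponent below an explicit ceiling, and never if equally frequent species receive equal probabilities.
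\end{abstract}

\section{Introduction}
\subsection{Background and motivations}

Species sampling data are usually summarized by the number $K_n$ of species among $n$ observations and the numbers $M_{r,n}$ of species seen $r$ times. Under infinite exchangeability the first summary controls the second: if $K_n$ grows like $n^\gamma$, then $M_{r,n}/K_n$ tends to the Sibuya law
\[
q_\gamma(r)=\frac{\gamma\,\Gamma(r-\gamma)}{r!\,\Gamma(1-\gamma)},\qquad r\ge1 .
\]
See \citet{karlin} and \citet{ghp} for independent samples, and \citet{schw} for exchangeable ones.

\citet{abf} recently described how the Ewens--Pitman (EP) likelihood responds to data that violate this relation. The estimated discount $\hat\alpha_n$ follows the spectrum, and when its limit is below $\gamma$ the estimated strength $\hat\theta_n$ diverges polynomially. They find this pattern in three large datasets and reproduce it with a scaled EP model, in which $\theta=\lambda n^\beta$. That model has no predictive distribution. They therefore ask how to predict in a principled way without infinite exchangeability, and whether a larger class of models, containing the exchangeable ones, separates $K_n$ from the spectrum.

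There is a standard candidate for such a class. A sequence is conditionally identically distributed (c.i.d.) if its predictive distributions form a martingale \citep{bpr}. Exchangeability is equivalent to this property together with stationarity \citep{kall}, and the martingale property alone is the coherence requirement behind martingale posteriors \citep{fhw,fp}. \citet{bcl} introduced c.i.d.\ species sampling models and proved limit theorems for $K_n$. To our knowledge, the constraints that the martingale property places on the spectrum have not been determined.

\subsection{Preview of our contributions}

We determine these constraints for sequences obeying Heaps' law with exponent $\gamma\in(0,1)$. Theorem~\ref{thm:ineq} characterizes the deterministic subsequential limits of the spectrum by explicit linear inequalities. It also covers predictives that fail to be a martingale by an amount of order $K_n/n^2$ per step, with the sharp dependence on that amount. Theorem~\ref{thm:class} characterizes the deterministic limits along the full sequence in the c.i.d.\ case. The single law $q_\gamma$ is replaced by a compact convex set, generated by counting processes with supermartingale intensity.

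Section~\ref{sec:pred} draws the statistical consequences for c.i.d.\ sequences whose spectrum converges. Theorem~\ref{thm:gt} gives their discovery probabilities through a single formula, which agrees with that of Good and Turing only when the spectrum is $q_\gamma$. The answer to the question of \citet{abf} then has two sides. The c.i.d.\ class does separate $K_n$ from the spectrum, and it contains sequences for which $\hat\theta_n$ grows polynomially (Corollary~\ref{cor:mle}). However, the exponent is bounded, the predictive must distinguish between equally frequent species (Theorem~\ref{thm:sym}), and the scaled EP model itself cannot be reproduced (Corollary~\ref{cor:sib}).

\section{Frequency spectra under martingale prediction}
\subsection{Sharp inequalities for the spectrum}

Let $(X_n)_{n\ge1}$ take values in a standard Borel space and be adapted to a filtration $(\G_n)$. Let $X_1^*,X_2^*,\dots$ be the species in order of appearance, $N_{j,n}$ the frequency of $X_j^*$ in $X_{1:n}$, and $P_n=\PP(X_{n+1}\in\cdot\mid\G_n)$. Following \citet{bc}, we measure the failure of the martingale property by
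\[
\xi_n=\sup_B\big|\PP(X_{n+2}\in B\mid\G_n)-P_n(B)\big| .
\]
The sequence is c.i.d.\ when $\xi_n=0$ for all $n$. The relevant normalization turns out to be
\[
\kappa_\infty=\limsup_{n\to\infty}\frac{n^2\xi_n}{K_n}\in[0,\infty].
\]
We use the following assumptions, of which (A) and (B) are those of \citet{abf}.
\begin{itemize}
\item[\textbf{(A)}] $K_n/\{n^\gamma\ell(n)\}\inP C$, where $\gamma\in(0,1)$, $\ell$ is slowly varying and $C$ is a random variable with values in $(0,\infty)$.
\item[\textbf{(B$_0$)}] $M_{r,n}/K_n\inP p_r$ for every $r$, where $p$ is a deterministic law on $\{1,2,\dots\}$.
\item[\textbf{(B)}] (B$_0$) holds, $p_1<1$, $\sum_rp_r\log r<\infty$ and $\log n\sum_{r\ge2}|M_{r,n}/K_n-p_r|\log r\inP0$.
\end{itemize}
We call $(M_{r,n}/K_n)_{r\geq 1}$ the spectrum. For a law $p$, write
\[
\bar p_r=\sum_{s\ge r}p_s,\qquad \mu_m(p)=\sum_{r\geq1}\min(r,m)p_r=\sum_{r\le m}\bar p_r .
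\]
Throughout, $T$ is a random variable, independent of everything else, with $\PP(T>t)=(1+t)^{-\gamma}$. Under (A) it describes the age of a typical species divided by its time of discovery. For $\kappa\in[0,\infty)$ put $c=1-\gamma+\kappa/\gamma$ and
\[
b_m(\kappa)=\E\min(1+cT,m)=1+\frac{c}{1-\gamma}\Big\{\Big(1+\frac{m-1}{c}\Big)^{1-\gamma}-1\Big\}.
\]
In particular $b_m(0)=\{(m-\gamma)/(1-\gamma)\}^{1-\gamma}$. Let $\mathcal P_{\gamma,\kappa}$ be the set of laws $p$ with $\mu_m(p)\le b_m(\kappa)$ for all $m\ge1$.

\begin{theorem}\label{thm:ineq}
Let $\gamma\in(0,1)$ and $\kappa\in[0,\infty)$.
\begin{enumerate}
\item[(i)] Suppose (A) holds and let $F=\{\kappa_\infty\le\kappa\}$. For every $m\geq1$,
\[
\limsup_{n\to\infty}\E\Big[\one_F\sum_{r\ge1}\min(r,m)\frac{M_{r,n}}{K_n}\Big]\le b_m(\kappa)\,\PP(F).
\]
Hence, if $\PP(F)>0$, every deterministic limit in probability of the spectrum along a subsequence belongs to $\mathcal P_{\gamma,\kappa}$.
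\item[(ii)] There is a sequence for which, almost surely, $K_n/n^\gamma$ tends to a positive constant and $\kappa_\infty=\kappa$, and for which every $p\in\mathcal P_{\gamma,\kappa}$ is the almost sure limit of the spectrum along a deterministic subsequence. For $\kappa=0$ this sequence is c.i.d.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is in Sections~\ref{app:taub} and~\ref{app:constr} of the Appendix. For $\kappa=0$ the idea of (i) is as follows. The species seen by time $t$ contribute at most $mK_t$ to $\sum_j\min(N_{j,n},m)$. All other species together have predictive mass about $\gamma K_t/t$ at time $t$, and the martingale property preserves this mass in expectation. One then optimizes over $t$. Part (ii) shows that there is no further obstruction.
\end{remark}

\subsection{The possible limits and connection with infinite exchangeability}

Convergence along the full sequence is more restrictive. Call a counting process $(Z(t))_{t\ge0}$, with unit jumps and $Z(0)=0$, \emph{$c$-admissible} if, in some filtration satisfying the usual conditions, $Z(t)-\int_0^t\Lambda(u)\,du$ is a martingale for a nonnegative c\`adl\`ag supermartingale $\Lambda$ with $\E\Lambda(0)\le c$. Define
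\[
\mathcal S_\gamma=\text{the $\ell^1$ closure of }\{\text{law of }1+Z(T):\ Z\text{ is $(1-\gamma)$-admissible}\}.
\]
Mixtures of $c$-admissible processes are $c$-admissible, and every such process satisfies
\begin{equation}\label{eq:basic}
\E[Z(t+h)-Z(t)]\le ch,\qquad \PP(Z(T)\ge r)\le\E\min(1,cT/r)=O(r^{-\gamma}).
\end{equation}
Thus $\mathcal S_\gamma$ is convex and compact.

\begin{theorem}\label{thm:class}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] If a c.i.d.\ sequence satisfies (A) and (B$_0$), then $p\in\mathcal S_\gamma$.
\item[(ii)] For every $p\in\mathcal S_\gamma$ there is a c.i.d.\ sequence satisfying (A), with $\ell=1$ and $C$ constant, and (B$_0$) with limit $p$. If $p_1<1$, it satisfies (B).
\end{enumerate}
\end{theorem}

\begin{remark}
The proof is in Sections~\ref{app:constr} and~\ref{app:cohort}. In (i), $Z$ counts the later appearances of a randomly chosen, recently discovered species. In (ii), copies of given processes are assembled into one predictive rule that is exactly a martingale.
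\end{remark}

The exchangeable limit $q_\gamma$ corresponds to a Poisson process whose rate has the Gamma$(1-\gamma,1)$ law. Any other random rate with mean at most $1-\gamma$ is also allowed. So are processes less dispersed than the Poisson. For instance, $m-1$ independent uniform points on $[0,(m-1)/(1-\gamma)]$ give a law with $\mu_m(p)=b_m(0)$, so each inequality of Theorem~\ref{thm:ineq} with $\kappa=0$ is attained in $\mathcal S_\gamma$. The inclusion $\mathcal S_\gamma\subset\mathcal P_{\gamma,0}$ is nevertheless strict; see Remark~\ref{rem:gap}.

\section{Prediction and the Ewens--Pitman model}\label{sec:pred}
\subsection{Discovery probabilities}

Let $Q_{r,n}$ be the conditional probability, given $\G_n$, that $X_{n+1}$ is a species seen exactly $r$ times so far. Thus $Q_{0,n}$ is the probability of a new species.

\begin{theorem}\label{thm:gt}
If a c.i.d.\ sequence satisfies (A), then $nQ_{0,n}/K_n\inP\gamma$. If it also satisfies (B$_0$), then for every $r\ge0$
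\begin{equation}\label{eq:gt}
Q_{r,n}=\frac{\gamma}{n}\sum_{s>r}M_{s,n}+o_p(K_n/n).
\end{equation}
\end{theorem}

Since $\log_2(K_n/K_{\lfloor n/2\rfloor})\inP\gamma$ under (A), formula \eqref{eq:gt} can be used without choosing a model. The estimator $(r+1)M_{r+1,n}/n$ of \citet{good} has the same accuracy for all $r$ if and only if $rp_r=\gamma\bar p_r$ for all $r\ge1$, that is, $p=q_\gamma$. This agrees with its consistency for independent samples with regularly varying tails \citep{od}.

\subsection{The scaled model and the regimes of the estimators}

We recall two results of \citet{abf}. First, under (A) and (B) the EP maximum likelihood estimator satisfies $\hat\alpha_n\inP\alpha^*(p)$, the unique zero in $(0,1)$ of the strictly decreasing function
\[
G_p(\alpha)=\frac1\alpha-\sum_{i\ge1}\frac{\bar p_{i+1}}{i-\alpha}.
\]
Moreover $\hat\theta_n=o_p(K_n)$, and $\log\max(\hat\theta_n,1)/\log n$ converges in probability to the positive part of $(\gamma-\alpha^*)/(1-\alpha^*)$ (their Theorem~1, Lemma~A.4 and Corollary~A.1). Second, in the scaled EP model with $\theta=\lambda n^\beta$, $\lambda>0$ and $\alpha,\beta\in(0,1)$, the ratio $K_n/n^{\alpha+\beta(1-\alpha)}$ tends to a positive constant and the spectrum tends to $q_\alpha$, both in probability (their Theorem~2).

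\begin{corollary}\label{cor:sib}
For $\alpha,\gamma\in(0,1)$, we have $q_\alpha\in\mathcal S_\gamma$ if and only if $\alpha\ge\gamma$. Any sequence satisfying (A) and (B$_0$) with $p=q_\alpha$ and $\alpha<\gamma$ has $\kappa_\infty=\infty$ almost surely. This applies whenever the law of its ranked block sizes is within $o(1)$, in total variation, of a scaled EP model with $\alpha,\beta\in(0,1)$.
\end{corollary}

The corollary also applies to the model of \citet{dct}, in the form studied in Appendix~C of \citet{abf}. It does not exclude polynomial growth of $\hat\theta_n$, because the spectrum need not be Sibuya. Let $\underline\alpha(\gamma)$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:alphabar}
\frac1\alpha=\sum_{i\ge1}\frac{b_{i+1}(0)-b_i(0)}{i-\alpha}.
\end{equation}

\begin{corollary}\label{cor:mle}
Over all c.i.d.\ sequences satisfying (A) with exponent $\gamma$ and (B), the values of $\alpha^*$ form an interval $[\alpha_{\min}(\gamma),1)$ with
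\[
\underline\alpha(\gamma)\le\alpha_{\min}(\gamma)<\gamma .
\]
Hence $\hat\theta_n$ diverges polynomially for some of these sequences, and its exponent never exceeds $\{\gamma-\underline\alpha(\gamma)\}/\{1-\underline\alpha(\gamma)\}$.
\end{corollary}

In this regime the fitted EP model matches $K_n$ but predicts incorrectly. Its probability of a new species is $(\hat\theta_n+\hat\alpha_nK_n)/(\hat\theta_n+n)$, and by Theorem~\ref{thm:gt} the ratio of this quantity to $Q_{0,n}$ tends to $\alpha^*/\gamma<1$.

Our last result shows what a martingale predictive must give up in order to reach this regime. Call a predictive rule \emph{frequency-symmetric} if, almost surely, $P_n(\{X_j^*\})=P_n(\{X_k^*\})$ whenever $j,k\le K_n$ and $N_{j,n}=N_{k,n}$. The common value may depend on the whole past.

\begin{theorem}\label{thm:sym}
If a c.i.d.\ sequence with a frequency-symmetric predictive rule satisfies (A) and (B$_0$), then $p$ is stochastically smaller than or equal to $q_\gamma$. In particular, under (B), $\alpha^*\ge\gamma$ and $\hat\theta_n$ does not grow polynomially.
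\end{theorem}

\section{Numerical Illustrations}

Table~\ref{tab} compares the estimates reported by \citet{abf} with the bound \eqref{eq:alphabar}, which we evaluated approximately by replacing the tail of the series with an integral.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Dataset & $\hat\gamma$ & $\hat\alpha_n$ & $\underline\alpha(\hat\gamma)$, approximately\\
\midrule
Amazon & 0.520 & 0.487 & 0.42\\
ListenBrainz & 0.527 & 0.36 & 0.42\\
SPGC & 0.487 & 0.409 & 0.39\\
\bottomrule
\end{tabular}
\caption{Reported estimates and the lower bound of Corollary~\ref{cor:mle}.}\label{tab}
\end{table}

Taken at face value, all three pairs violate the exchangeable relation $\alpha^*=\gamma$. The two text corpora respect the bound for martingale prediction, and ListenBrainz does not. This comparison is not a test: it ignores estimation error, and curvature of $\log K_n$ against $\log n$ could produce the same discrepancy.

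\section{Discussion}

Under Heaps' law, the martingale property retains one side of the exchangeable rigidity. The tail of a deterministic limiting spectrum is still $O(r^{-\gamma})$, while its shape can vary over $\mathcal S_\gamma$. A spectrum with a heavier power tail, such as that of the scaled EP model, requires $n^2\xi_n/K_n$ to be unbounded.

Several questions remain. We have no closed form for $\alpha_{\min}(\gamma)$, which Theorem~\ref{thm:class} reduces to a control problem for one counting process. The sequences constructed here serve to prove sharpness, and tractable parametric families would be needed in applications. Partially exchangeable partitions \citep{pitman} are natural candidates, since their predictives can use the order of discovery. Finally, a version of Theorem~\ref{thm:ineq} with rates could turn Table~\ref{tab} into a test.

\clearpage
\appendix
\section*{Appendix}
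\numberwithin{equation}{section}
\numberwithin{lemma}{section}

The argument has four steps.
\begin{enumerate}
\item A Tauberian lemma converts Heaps' law into information on predictive probabilities. This gives Theorems~\ref{thm:ineq}(i) and~\ref{thm:gt} (Section~\ref{app:taub}).
\item Admissible processes are assembled into a predictive rule. This gives both converses (Section~\ref{app:constr}).
\item A balance of predictive mass over short intervals gives Theorems~\ref{thm:class}(i) and~\ref{thm:sym} (Section~\ref{app:cohort}).
\item The corollaries follow from explicit examples (Section~\ref{app:cor}).
\end{enumerate}
We write $S_{m,n}=\sum_j\min(N_{j,n},m)$ and $D_{m,n}=\sum_{r<m}Q_{r,n}$. The increment $S_{m,n+1}-S_{m,n}$ lies in $\{0,1\}$ and has conditional mean $D_{m,n}$. If $B$ is a $\G_n$-measurable set of observed species, or the complement of one, then
\begin{equation*}
|\E[P_{n+1}(B)\mid\G_n]-P_n(B)|\le\xi_n. \tag{$*$}
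\end{equation*}

\section{Proofs of Theorem~\ref{thm:ineq}(i) and Theorem~\ref{thm:gt}}\label{app:taub}

The next lemma is a stochastic version of the monotone density theorem \citep[Theorem~1.7.2]{bgt}.

\begin{lemma}\label{lem:taub}
Let $(S_n)$ be adapted, with $S_1=1$ and increments in $\{0,1\}$. Suppose that $S_n/\{n^\gamma\ell(n)\}$ converges in probability to a limit in $(0,\infty)$. Put $d_n=\E[S_{n+1}-S_n\mid\G_n]$.
\begin{enumerate}
\item[(i)] Fix $\varepsilon\in(0,1/2)$, and let $s=\lfloor(1-\varepsilon)t\rfloor$, $y=(1+\varepsilon)\gamma S_s/s$ and $\sigma=\min\{i\ge s:d_i\le y\}$. Then $\PP(\sigma<t)\to1$ as $t\to\infty$.
\item[(ii)] If $(d_n)$ is a supermartingale, then $td_t/S_t\inP\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis gives $S_{t'}/S_t\inP v^\gamma$ whenever $t'/t\to v\in(0,\infty)$.

(i) Let $x=\gamma S_s(t-s)/s$, so that $x\inP\infty$. By concavity of $v^\gamma$, the event $\{S_t-S_s\le(1+\varepsilon/2)x\}$ has probability tending to one. For $\eta>0$ the variable
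\[
\exp\Big\{(1-e^{-\eta})\sum_{i=s}^{t-1}d_i-\eta(S_t-S_s)\Big\}
\]
has mean at most one. On the intersection of that event with $\{\sigma\ge t\}$, its logarithm is at least $x\{(1-e^{-\eta})(1+\varepsilon)-\eta(1+\varepsilon/2)\}$. For small $\eta$ this diverges, so $\PP(\sigma\ge t)\to0$.

(ii) Let $u=\lfloor(1+\varepsilon)t\rfloor$. The supermartingale property gives
\[
(u-t)d_t/S_t\ge\E[\min\{1,(S_u-S_t)/S_t\}\mid\G_t],
\]
and the right side tends to $(1+\varepsilon)^\gamma-1$ in $L^1$. Since $\varepsilon$ is arbitrary, $(\gamma-td_t/S_t)_+\inP0$.

By optional sampling $\E[d_t\one_{\{\sigma\le t\}}\mid\G_s]\le y$, so $\one_{\{\sigma\le t\}}sd_t/S_s$ has mean at most $(1+\varepsilon)\gamma$. We have $(s/S_s)/(t/S_t)\inP(1-\varepsilon)^{1-\gamma}>1-\varepsilon$. Together with (i), this gives
\[
\limsup_{t}\E\min(td_t/S_t,2)\le\gamma(1+\varepsilon)/(1-\varepsilon).
\]
Letting $\varepsilon\downarrow0$ and using the lower bound shows that $\min(td_t/S_t,2)\to\gamma$ in $L^1$.
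\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gt}]
The set of values seen fewer than $m$ times decreases with $n$. By $(*)$, $D_{m,n}$ is therefore a supermartingale. We have $S_{1,n}=K_n$, and (B$_0$) gives $S_{m,n}/K_n\inP\mu_m(p)$. Lemma~\ref{lem:taub}(ii) yields
\begin{equation}\label{eq:D}
nD_{m,n}/K_n\inP\gamma\mu_m(p),
\end{equation}
where the case $m=1$ needs only (A). Taking differences in $m$ proves \eqref{eq:gt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}(i)]
The case $m=1$ is trivial. For $m\ge2$ let $v_0=\{1+(m-1)/c\}^{-1}$ and $t=\lfloor v_0n\rfloor$. Fix $\varepsilon$ and take $s,y,\sigma$ from Lemma~\ref{lem:taub}(i) with $S_n=K_n$. Define
\[
x_i=(\kappa+\varepsilon)K_ss^{-\gamma}i^{\gamma-2},\qquad \zeta=\min\{i\ge s:\xi_i>x_i\}.
\]
By (A) and monotonicity, $K_i/\{K_s(i/s)^\gamma\}\inP1$ uniformly over $s\le i\le n$. Hence $\PP(F,\ \zeta\le n)\to0$. Since $F$ belongs to the $\sigma$-field generated by all the $\G_i$, we can choose $F_s\in\G_s$ with $\PP(F\triangle F_s)\to0$.

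On $\{\sigma<t\}$, let $B$ be the complement of $\{X_1,\dots,X_\sigma\}$, and let $U$ count the indices $i$ with $\sigma\le i<n$, $i\le\zeta$ and $X_{i+1}\in B$. Otherwise put $U=0$. We have $P_\sigma(B)\le y$. By $(*)$, for $i\ge\sigma$,
\[
\E[P_{i+1}(B)\one_{\{\zeta\ge i+1\}}\mid\G_i]\le P_i(B)\one_{\{\zeta\ge i\}}+x_i .
\]
Therefore
\begin{equation}\label{eq:U}
\E[U/K_s\mid\G_s]\le\sum_{i=s}^{n-1}\Big\{\frac{(1+\varepsilon)\gamma}{s}+(\kappa+\varepsilon)s^{-\gamma}\sum_{l=s}^{i-1}l^{\gamma-2}\Big\}.
\end{equation}
With $v=(1-\varepsilon)v_0$, the right side tends to $v^{-\gamma}J_\varepsilon(v)$, where
\[
J_\varepsilon(v)=\int_v^1\Big\{(1+\varepsilon)\gamma v^{\gamma-1}+(\kappa+\varepsilon)\frac{v^{\gamma-1}-u^{\gamma-1}}{1-\gamma}\Big\}du .
\]
On $\{\sigma<t,\ \zeta>n\}$ we have $S_{m,n}\le mK_t+U$. Also $S_{m,n}/K_n\le m$ always, $K_t/K_n\inP v_0^\gamma$ and $K_s/K_n\inP v^\gamma$. Multiplying \eqref{eq:U} by $\one_{F_s}$, and letting $n\to\infty$ and then $\varepsilon\downarrow0$, we obtain
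\[
\limsup_n\E[\one_FS_{m,n}/K_n]\le\{mv_0^\gamma+J_0(v_0)\}\PP(F).
\]
Now $J_0(1)=0$ and $J_0'(v)=-\gamma v^{\gamma-1}\{1+c(1/v-1)\}$, while $1/(1+T)$ has density $\gamma v^{\gamma-1}$ on $(0,1)$. Thus $J_0(v_0)=\E[1+cT;\,1+cT<m]$ and $v_0^\gamma=\PP(1+cT\ge m)$. The factor in braces is therefore $b_m(\kappa)$.

If $\PP(F)>0$ and $p$ is a deterministic subsequential limit, bounded convergence gives $\sum_{r\le m}(1-\sum_{i<r}p_i)\le b_m(\kappa)$. Since $b_m(\kappa)=o(m)$, $p$ has total mass one and belongs to $\mathcal P_{\gamma,\kappa}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:ineq}(ii) and Theorem~\ref{thm:class}(ii)}\label{app:constr}
\subsection{Construction of the predictive rule}

We first turn an admissible process into a binary sequence whose predictive probability is a bounded martingale.

\begin{lemma}\label{lem:disc}
Let $Z$ be $c$-admissible, $L\ge c$ and $0<h\le1/L$. There is a process $(W_0,Y_1,W_1,Y_2,\dots)$, with $Y_i\in\{0,1\}$ and $W_i\in[0,Lh]$, which has the following properties. In the filtration $\sigma(W_0,Y_1,\dots,Y_i,W_i)$, the sequence $(W_i)$ is a martingale with mean $ch$, and $W_i$ is the conditional probability that $Y_{i+1}=1$. Moreover,
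\[
d_{\rm TV}\big(Y_1+\dots+Y_i,\ Z(ih)\big)\le2c/L+cLh^2i,\qquad i\ge0 .
\]
\end{lemma}

\begin{proof}
Let $(\mathcal F_t)$ be the filtration of $Z$ and $\sigma=\inf\{t:\Lambda(t)>L\}$. The maximal inequality gives $\PP(\sigma<\infty)\le c/L$. The process $Z'(t)=Z(t\wedge\sigma)$ has intensity $\Lambda'(t)=\Lambda(t)\one_{\{t<\sigma\}}$, a supermartingale bounded by $L$. Put
\[
\chi_{i+1}=Z'((i+1)h)-Z'(ih),\qquad v_i=\E[\chi_{i+1}\mid\mathcal F_{ih}].
\]
Then $(v_i)$ is a supermartingale with values in $[0,Lh]$ and $\E v_0\le ch$. By \eqref{eq:basic},
\[
\E[\chi_{i+1}(\chi_{i+1}-1)]=2\,\E\int_{ih}^{(i+1)h}\{Z'(u-)-Z'(ih)\}\Lambda'(u)\,du\le cLh^2 .
\]

All randomizations below use fresh independent uniform variables, which are added to the filtration when used. Let $\pi_i=\PP(\chi_{i+1}\ge1\mid\mathcal F_{ih})\le v_i$. Set $Y'_{i+1}=1$ if $\chi_{i+1}\ge1$. Otherwise set $Y'_{i+1}=1$ with probability $(v_i-\pi_i)/(1-\pi_i)$, where $0/0=0$. Then $Y'_{i+1}$ has conditional mean $v_i$, and
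\[
\E|Y'_{i+1}-\chi_{i+1}|=2\,\E(\chi_{i+1}-1)_+\le cLh^2 .
\]

It remains to remove the downward drift of $(v_i)$. Let $\tilde v_i=\E[v_{i+1}\mid\mathcal F_{ih}]$. Declare the process frozen at step $0$ with probability $(ch-\E v_0)/(Lh-\E v_0)$. If it is not frozen at step $i$, freeze it at step $i+1$ with probability $(v_i-\tilde v_i)/(Lh-\tilde v_i)$. Freezing is permanent. If the process is not frozen at step $i$, put $W_i=v_i$ and $Y_{i+1}=Y'_{i+1}$. If it is frozen, put $W_i=Lh$ and let $Y_{i+1}$ be an independent Bernoulli$(Lh)$ variable.

These probabilities make $(W_i)$ a martingale with mean $ch$. Hence the probability of ever freezing is at most $ch/(Lh)=c/L$. Adding the three errors gives the bound. The two conditional properties pass to the natural filtration.
\end{proof}

Fix $\kappa\ge0$, let $c=1-\gamma+\kappa/\gamma$, and let $Z^{(k)}$, $k\ge2$, be arbitrary $c$-admissible processes. For a constant $a>1$ put
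\[
t_k=ak^{1/\gamma},\qquad\rho_k=\frac1{t_{k+1}-t_k},\qquad h_k=\frac{\rho_{k-1}-\rho_k}{1-\gamma},\qquad L_k=ck^{(1-\gamma)/(2\gamma)} .
\]
Then $\rho_k$ decreases, $\rho_k\sim\gamma k/t_k$ and $h_kt_k=1+O(1/k)$. The numbers $B_k=L_kh_k=O(k^{-(1+\gamma)/(2\gamma)})$ are summable. Since $\rho_1$ and all $B_k$ are proportional to $1/a$, we can fix $a$ so that $\rho_1+\sum_{k\ge2}B_k\le1$.

Each species $k\ge2$ carries a record $(W^{(k)}_0,Y^{(k)}_1,W^{(k)}_1,\dots)$, started at its discovery. The law prescribed for this record is that of Lemma~\ref{lem:disc} for $(Z^{(k)},L_k,h_k)$. The first observation is species $1$. When $K_n=k$, the next observation is
\begin{itemize}
\item a new species, with probability $\rho_k$;
\item species $j\in\{2,\dots,k\}$, with probability equal to the current value of $W^{(j)}$;
\item species $1$, with the remaining probability, which is nonnegative by the choice of $a$.
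\end{itemize}
After the draw, each species $j\in\{2,\dots,k\}$ records as its next $Y^{(j)}$ whether it was drawn. It then samples its next $W^{(j)}$ from the prescribed conditional law given its own record, independently of the other species. A new species samples its $W_0$ independently. Labels are independent and uniform on $[0,1]$, and $\G_n$ is generated by everything sampled up to time $n$. With constant weights, this is the sequential construction of partially exchangeable partitions in \citet{pitman}.

Each record has its prescribed law, and the weight of each species $j\ge2$ is a martingale after its discovery. When $K_n=k$, the weight of species $1$ has conditional drift
\[
\rho_k(\rho_k-\rho_{k+1}-ch_{k+1})=-(\kappa/\gamma)\rho_kh_{k+1}.
\]
Off the observed species, both $P_n$ and $\PP(X_{n+2}\in\cdot\mid\G_n)$ are multiples of the uniform law. Hence $\xi_n=(\kappa/\gamma)\rho_{K_n}h_{K_n+1}$, and the sequence is c.i.d.\ if $\kappa=0$; compare \citet[Theorem~2.2 in the arXiv version]{bcl}.

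The discovery times $\tau_k$ have independent geometric increments with means $t_{k+1}-t_k$. Thus
\begin{equation}\label{eq:tau}
\E\tau_k=t_k+1-a,\qquad \operatorname{Var}\tau_k=O(t_k^2/k).
\end{equation}
Since $\sum_k(\rho_kt_k)^{-2}<\infty$, Kolmogorov's strong law gives $\tau_k/t_k\to1$ almost surely. It follows that $K_n/n^\gamma\to a^{-\gamma}$ and $n^2\xi_n/K_n\to\kappa$ almost surely.

\subsection{The spectrum of the constructed sequence}

Let $k_n=\lfloor(n/a)^\gamma\rfloor$, $u_{k,n}=n/t_k-1$ and $I_n=\{k:k_n^{1-\gamma/4}\le k\le k_n-k_n^{3/4}\}$. Uniformly over $k\in I_n$,
\begin{equation}\label{eq:range}
k\ge k_n^{3/4},\qquad n/t_k=O(k_n^{1/4}).
\end{equation}

\begin{lemma}\label{lem:lln}
There is $\delta>0$ such that, uniformly in $r$ and in the choice of the $Z^{(k)}$,
\[
\E\Big|\frac{M_{r,n}}{K_n}-\frac1{k_n}\sum_{k\in I_n}\PP\big(1+Z^{(k)}(u_{k,n})=r\big)\Big|=O(n^{-\delta}).
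\]
\end{lemma}

\begin{proof}
By \eqref{eq:tau} and Chebyshev's inequality, $\PP(|K_n-k_n|>k_n^{3/4})=O(k_n^{-1/2})$. Outside this event, the species discovered by time $n$ are those in $I_n$ and $O(k_n^{1-\gamma/4})$ others.

For $k\in I_n$ let $i_k=\lfloor n-t_k\rfloor$ and $R_k=1+\sum_{i\le i_k}Y^{(k)}_i$. On $\{\tau_k\le n\}$, the frequency $N_{k,n}$ is the same expression with $n-\tau_k$ in place of $i_k$. Since $\E Y_i^{(k)}=ch_k$,
\[
\PP(\tau_k\le n,\ N_{k,n}\ne R_k)\le\PP(|\tau_k-t_k|>t_kk^{-1/4})+ch_k(2t_kk^{-1/4}+2)=O(k^{-1/4}).
\]
By Lemma~\ref{lem:disc}, \eqref{eq:basic}, \eqref{eq:range} and $B_k=O(1/k)$,
\[
d_{\rm TV}\big(R_k,\,1+Z^{(k)}(u_{k,n})\big)\le\frac{2c}{L_k}+cB_kh_kn+c|i_kh_k-u_{k,n}|\le\frac{2c}{L_k}+O(k_n^{-1/2}).
\]

It remains to bound the variance of $k_n^{-1}\sum_{k\in I_n}\one_{\{R_k=r\}}$. The martingale $\varphi_{k,l}=\PP(R_k=r\mid\G_l)$ is a function of the record of species $k$ at time $l$. Given $\G_l$ and the species drawn at time $l+1$, the increments $\varphi_{k,l+1}-\varphi_{k,l}$ are therefore independent across $k$. The conditional mean of such an increment is zero if $k$ is undiscovered at time $l$, or has already completed $i_k$ steps. Otherwise it equals
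\[
a_{k,l}\big(\one_{\{X_{l+1}=X_k^*\}}-P_l(\{X_k^*\})\big),
\]
where $a_{k,l}$ is $\G_l$-measurable and $|a_{k,l}|\le1$. Two species cannot be drawn together. For $j\ne k$ the conditional covariance of the increments given $\G_l$ is thus at most $B_jB_k$ in absolute value, and it is nonzero for at most $n$ values of $l$. Hence, for $j<k$ in $I_n$,
\[
|\operatorname{Cov}(\one_{\{R_j=r\}},\one_{\{R_k=r\}})|\le nB_jB_k=O\Big(\frac{n}{jt_j}\Big)=O(k_n^{-1/2}).
\]
The variance is therefore $O(k_n^{-1/2})$. Every error above is bounded by a negative power of $n$, and the lemma follows.
\end{proof}

Below, $\delta$ may be decreased from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}(ii)]
We use the following form of Strassen's theorem \citep[see][Theorem~4.A.5]{strassen,ss}. If $R$ and $V$ are bounded and $\E\min(R,x)\le\E\min(V,x)$ for all real $x$, then they can be coupled so that $\E[R\mid V]\le V$.

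Let $R$ have law $p\in\mathcal P_{\gamma,\kappa}$ with support in $\{1,\dots,M\}$. Let $U$ be uniform on $(0,1)$ and $V=\min\{1+c(U^{-1/\gamma}-1),M\}$. The hypothesis above holds at the integers $1,\dots,M$ by the definition of $\mathcal P_{\gamma,\kappa}$. It then holds everywhere, since the left side is linear between integers and the right side is concave. We may therefore take $\E[R\mid U]\le1+c(U^{-1/\gamma}-1)$.

Given $n$ and $k\in I_n$, let $R^{(k)}$ have the law of $R$ given $k/k_n<U\le(k+1)/k_n$. Then
\[
\E R^{(k)}-1\le c\{(k_n/k)^{1/\gamma}-1\}\le cu_{k,n}.
\]
Let $Z^{(k)}$ count $R^{(k)}-1$ independent uniform points on $[0,u_{k,n}]$, with $R^{(k)}$ known at time zero. Its intensity is $\{R^{(k)}-1-Z^{(k)}(t)\}/(u_{k,n}-t)$ on $[0,u_{k,n})$, where it is a martingale, and zero afterwards. So $Z^{(k)}$ is $c$-admissible and $1+Z^{(k)}(u_{k,n})=R^{(k)}$. Lemma~\ref{lem:lln} gives $\E|M_{r,n}/K_n-p_r|=O(n^{-\delta})$, uniformly in $p$ and in the processes assigned to species outside $I_n$.

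Replacing $R$ by $\min(R,M)$ preserves $\mathcal P_{\gamma,\kappa}$, so its finitely supported elements are dense. Choose a sequence $p^{(i)}$ of them that has every element of $\mathcal P_{\gamma,\kappa}$ as a limit point. Choose $n_i$ so that the sets $I_{n_i}$ are disjoint and $\sum_in_i^{-\delta}<\infty$. Apply the construction above to $(p^{(i)},n_i)$ on $I_{n_i}$, and take $Z^{(k)}=0$ for all other $k$. Then $M_{r,n_i}/K_{n_i}-p_r^{(i)}\to0$ almost surely for every $r$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(ii)]
Take $\kappa=0$, and $(1-\gamma)$-admissible processes $Z_i$ such that the law of $1+Z_i(T)$ tends to $p$. The functions $t\mapsto\PP(1+Z_i(t)=r)$ are uniformly Lipschitz by \eqref{eq:basic}. Each is a difference of two monotone functions with values in $[0,1]$, so has total variation at most $2$. By the Arzel\`a--Ascoli theorem and a diagonal argument, along a subsequence they converge locally uniformly, for every $r$, to functions $g_r$. These have variation at most $2$ and satisfy $\E g_r(T)=p_r$.

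Choose $Z^{(k)}$ among the $Z_i$ so that $|\PP(1+Z^{(k)}(t)=r)-g_r(t)|\le1/k$ for $r,t\le k$. Since $u_{k,n}=\{k/(n/a)^\gamma\}^{-1/\gamma}-1$, the sum $k_n^{-1}\sum_{k\in I_n}g_r(u_{k,n})$ is a Riemann sum for $\int_0^1g_r(u^{-1/\gamma}-1)\,du=p_r$, with error $O(k_n^{-\gamma/4})$. By \eqref{eq:range} and Lemma~\ref{lem:lln},
\[
\sup_{r\le k_n^{1/2}}\E|M_{r,n}/K_n-p_r|=O(n^{-\delta}).
\]
Take $0<\delta'<\min(\delta,\gamma/2)$. Splitting at $r=n^{\delta'}$ and using $\bar p_r=O(r^{-\gamma})$, we get
\[
\E\sum_r|M_{r,n}/K_n-p_r|=2\,\E\sum_r(p_r-M_{r,n}/K_n)_+=O(n^{\delta'-\delta}+n^{-\gamma\delta'}).
\]
This proves (B$_0$). In the weighted sum of (B), the terms with $r\le n$ contribute at most $(\log n)^2$ times this bound in expectation. The other terms contribute $\log n\sum_{r>n}p_r\log r=O(n^{-\gamma}\log^2n)$. Hence (B) holds when $p_1<1$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:class}(i) and Theorem~\ref{thm:sym}}\label{app:cohort}

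In this section the sequence is c.i.d.\ and satisfies (A) and (B$_0$). Write $\mu_m=\mu_m(p)$. Fix $m$ with $\bar p_m>0$ and $\varepsilon\in(0,1)$, and let $z=1+\varepsilon$ and $s_i=\lfloor z^i\rfloor$. The $i$th \emph{cohort} consists of the species whose frequency reaches $m$ during $(s_{i-1},s_i]$. Let $\Delta_i$ be its size, $\Omega_i$ its mass under $P_{s_i}$, and $V_i$ the sum of $N_{j,s_i}-m$ over its members. Constants in $O(\varepsilon)$ depend only on $\gamma$, $m$ and $p$.

\begin{lemma}\label{lem:cohort}
There are events $A_i\in\G_{s_i}$, with $\PP(A_i)\to1$ and $\Delta_i>0$ on $A_i$, such that for all large $i$
\[
\E\Big[\one_{A_i}\frac{s_i\Omega_i}{\Delta_i}\Big]\le\frac{(1-\gamma)\mu_m}{\bar p_m}+O(\varepsilon),\qquad \E\Big[\one_{A_i}\frac{V_i}{\Delta_i}\Big]=O(\varepsilon).
\]
\end{lemma}

\begin{proof}
Write $s=s_{i-1}$, $s'=s_i$ and $D=D_{m,s}$. Let $B$ be the set of values seen fewer than $m$ times by time $s$. Then $P_s(B)=D$ and $P_{s'}(B)=\Omega_i+D_{m,s'}$. The number of observations in $B$ during $(s,s']$ is $V_i+S_{m,s'}-S_{m,s}$. By $(*)$,
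\[
\E[\Omega_i+D_{m,s'}\mid\G_s]=D,\qquad \E[V_i+S_{m,s'}-S_{m,s}\mid\G_s]=(s'-s)D .
\]
By \eqref{eq:D}, $\PP(D>0)\to1$, $D_{m,s'}/D\inP z^{\gamma-1}$ and $(S_{m,s'}-S_{m,s})/(sD)\inP(z^\gamma-1)/\gamma$. Fatou's lemma, applied to these two ratios, gives
\begin{align*}
\limsup_i\E[\Omega_i/D;\,D>0]&\le1-z^{\gamma-1}=(1-\gamma)\varepsilon+O(\varepsilon^2),\\
\limsup_i\E[V_i/(sD);\,D>0]&\le\varepsilon-(z^\gamma-1)/\gamma=O(\varepsilon^2).
\end{align*}
Finally $\Delta_i/K_s\inP\bar p_m(z^\gamma-1)$, so
\[
\frac{sD}{\Delta_i}\inP\frac{\gamma\mu_m}{\bar p_m(z^\gamma-1)}=\frac{\mu_m}{\varepsilon\bar p_m}\{1+O(\varepsilon)\}.
\]
Let $A_i$ be the event that $D>0$, $\Delta_i>0$ and $sD/\Delta_i$ is at most $z$ times this limit. Both bounds follow.
\end{proof}

\begin{remark}\label{rem:gap}
Since $M_{m,s_i}\ge\Delta_i-V_i$, the lemma with small $\varepsilon$ shows that $\bar p_m>0$ implies $p_m>0$. By Theorem~\ref{thm:class}(ii), laws in $\mathcal S_\gamma$ therefore have no gaps in their support. For small $x>0$, the law $(1-x)\delta_1+x\delta_3$ belongs to $\mathcal P_{\gamma,0}$ but not to $\mathcal S_\gamma$.
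\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:class}(i)]
Take $m=1$, so that the $i$th cohort consists of the species discovered during $(s_{i-1},s_i]$. Using independent randomness, choose $J_i$ uniformly from this cohort when it is nonempty. Let $\Pi$ be an independent Poisson process of rate $s_i$, and put
\[
Y_l=\one_{A_i}\one_{\{X_{s_i+l}=X^*_{J_i}\}},\qquad W_l=\one_{A_i}P_{s_i+l}(\{X^*_{J_i}\}),\qquad \tilde Z_i(t)=\sum_{l=1}^{\Pi(t)}Y_l .
\]
In the filtration $\G_{s_i+l}\vee\sigma(J_i)$, the sequence $(W_l)$ is a martingale and $W_l$ is the conditional mean of $Y_{l+1}$. Hence $\tilde Z_i$ has intensity $s_iW_{\Pi(t)}$, a bounded martingale. By Lemma~\ref{lem:cohort} its mean is at most $1-\gamma+O(\varepsilon)$ for large $i$. Replacing $\tilde Z_i$ by the zero process with a suitable probability $O(\varepsilon)$ gives a $(1-\gamma)$-admissible process $Z_i$. Write $g_{i,r}(t)=\PP(1+Z_i(t)=r)$.

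Fix $l\ge0$. On $A_i$ we have $N_{J_i,s_{i+l}}=N_{J_i,s_i}+Y_1+\dots+Y_{s_{i+l}-s_i}$. By Lemma~\ref{lem:cohort}, $\PP(A_i,\ N_{J_i,s_i}>1)=O(\varepsilon)$. Each $Y_j$ has mean $O(1/s_i)$, and $\E|\Pi(z^l-1)-(s_{i+l}-s_i)|=O(s_i^{1/2})$. Therefore, as $i\to\infty$,
\[
|\PP(N_{J_i,s_{i+l}}=r)-g_{i,r}(z^l-1)|\le O(\varepsilon)+o(1),
\]
where the constant in $O(\varepsilon)$ does not depend on $l$ or $r$.

Decompose $M_{r,s_i}/K_{s_i}$ by cohorts. We have $\Delta_{i-l}/K_{s_i}\inP\omega_l=z^{-\gamma l}(1-z^{-\gamma})$. The fraction of cohort $i-l$ with frequency $r$ at time $s_i$ has mean $\PP(N_{J_{i-l},s_i}=r)$. Choose $L$ with $\sum_{l\ge L}\omega_l\le\varepsilon$. Taking expectations and using (B$_0$), we find
\[
\Big|p_r-\sum_{l<L}\omega_l\,g_{i-l,r}(z^l-1)\Big|\le O(\varepsilon)+o(1).
\]
Average this over $I<i\le2I$, and let $\bar Z$ be the uniform mixture of the processes $Z_i$, $I<i\le2I$. It is $(1-\gamma)$-admissible. Replacing $i-l$ by $i$ changes the average by at most $2L/I$.

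Let $1+T'$ be $1+T$ rounded down to a power of $z$, so that $\PP(T'=z^l-1)=\omega_l$. For large $I$ we have shown that
\[
|p_r-\PP(1+\bar Z(T')=r)|=O(\varepsilon),\qquad r\le1/\varepsilon .
\]
For all $x\geq0$ we have $z^{-\gamma}\PP(T\ge x)\le\PP(T'\ge x)\le\PP(T\ge x)$. Applying this at the jump times of $\bar Z$ shows that $T'$ can be replaced by $T$ at a cost $O(\varepsilon)$. Letting $\varepsilon\downarrow0$ exhibits $p$ as a pointwise limit of laws of the required form. By Scheff\'e's lemma, $p\in\mathcal S_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Fix $m$ with $\bar p_{m+1}>0$. By Theorem~\ref{thm:gt}, $nQ_{m,n}/K_n\inP\gamma\bar p_{m+1}$. So $M_{m,n}>0$ with probability tending to one, and
\[
nQ_{m,n}/M_{m,n}\inP\gamma\bar p_{m+1}/p_m\in(0,\infty].
\]
By symmetry, each species with frequency $m$ has predictive probability $Q_{m,n}/M_{m,n}$. At least $\Delta_i-V_i$ members of the $i$th cohort have frequency $m$ at time $s_i$. For every $0<g<\gamma\bar p_{m+1}/p_m$, it follows that $s_i\Omega_i/\Delta_i\ge g(1-V_i/\Delta_i)_+$ with probability tending to one. Lemma~\ref{lem:cohort} gives
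\[
g\{1-O(\varepsilon)\}\le(1-\gamma)\mu_m/\bar p_m+O(\varepsilon).
\]
Let $\varepsilon\downarrow0$ and then increase $g$. We get $\gamma\bar p_m\bar p_{m+1}\le(1-\gamma)\mu_mp_m$, that is,
\begin{equation}\label{eq:rec}
\frac1{\bar p_{m+1}}\ge\frac1{\bar p_m}+\frac{\gamma}{(1-\gamma)\mu_m}.
\end{equation}
The law $q=q_\gamma$ satisfies
\begin{equation}\label{eq:sib}
q(m)=\frac\gamma m\,\bar q_m,\qquad\bar q_{m+1}=\frac{m-\gamma}{m}\,\bar q_m,\qquad\mu_m(q)=\frac{m-\gamma}{1-\gamma}\,\bar q_m,
\end{equation}
and so attains equality in \eqref{eq:rec}. Since $\bar p_1=\bar q_1=1$ and $\mu_m=\sum_{r\le m}\bar p_r$, induction gives $\bar p_m\le\bar q_m$ for all $m$.

By \eqref{eq:sib}, $\bar q_{i+1}/(i-\gamma)=q(i)/\gamma$, so $G_q(\gamma)=0$. Hence $G_p(\gamma)\ge0$ and, under (B), $\alpha^*\ge\gamma$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:sib} and~\ref{cor:mle}}\label{app:cor}

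\begin{proof}[Proof of Corollary~\ref{cor:sib}]
We have $\mu_m(q_\alpha)\sim m^{1-\alpha}/\Gamma(2-\alpha)$ and $b_m(\kappa)=O(m^{1-\gamma})$. If $\alpha<\gamma$, then $q_\alpha$ belongs to no $\mathcal P_{\gamma,\kappa}$. Theorem~\ref{thm:ineq}(i) gives $\PP(\kappa_\infty\le\kappa)=0$ for every finite $\kappa$. By Theorem~\ref{thm:class}(ii), $q_\alpha\notin\mathcal S_\gamma$. Limits in probability that are constant are preserved under vanishing total variation distance. The claim about the scaled model therefore follows, because $\alpha+\beta(1-\alpha)>\alpha$.

If $\alpha\ge\gamma$, let $Z$ be the birth process with intensity
\begin{equation}\label{eq:birth}
\Lambda(t)=\frac\gamma\alpha\cdot\frac{Z(t)+1-\alpha}{1+t}.
\end{equation}
Since $\{Z(t)+1-\alpha\}(1+t)^{-\gamma/\alpha}$ is a martingale and $\gamma/\alpha\le1$, the process $\Lambda$ is a supermartingale. Also $\Lambda(0)=\gamma(1-\alpha)/\alpha\le1-\gamma$. The hazard rate of $T$ is $\gamma/(1+t)$, so
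\[
\PP(1+Z(T)=r\mid1+Z(T)\ge r)=\frac{\gamma}{\gamma+(\gamma/\alpha)(r-\alpha)}=\frac\alpha r .
\]
Thus $1+Z(T)$ has law $q_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
By Theorem~\ref{thm:class}, the values in question are $\alpha^*(p)$ for $p\in\mathcal S_\gamma\setminus\{\delta_1\}$. By \eqref{eq:basic}, $G_p(\alpha)$ is continuous on $\mathcal S_\gamma\times(0,1)$. It is strictly decreasing in $\alpha$, and $G_{\delta_1}>0$. Hence $\alpha^*$ extends continuously to $\mathcal S_\gamma$ by $\alpha^*(\delta_1)=1$, and it takes the value $1$ only there. Since $\mathcal S_\gamma$ is compact and convex, the set of values is an interval $[\alpha_{\min},1)$.

For $p\in\mathcal S_\gamma\subset\mathcal P_{\gamma,0}$, summation by parts gives
\[
\sum_{i\ge1}\frac{\bar p_{i+1}}{i-\alpha}=\sum_{i\ge1}\frac{\mu_{i+1}(p)-1}{(i-\alpha)(i+1-\alpha)}\le\sum_{i\ge1}\frac{b_{i+1}(0)-1}{(i-\alpha)(i+1-\alpha)}=\sum_{i\ge1}\frac{b_{i+1}(0)-b_i(0)}{i-\alpha}.
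\]
The last series is finite and increasing on $[0,1)$, and diverges as $\alpha\uparrow1$. So \eqref{eq:alphabar} has a unique solution, $G_p(\underline\alpha(\gamma))\ge0$, and $\alpha_{\min}\ge\underline\alpha(\gamma)$.

It remains to show that $\alpha_{\min}<\gamma$. Let $\Pi$ be a unit Poisson process and
\[
\Phi(x)=\E\sum_{i=1}^{\Pi(x)}\frac1{i-\gamma}.
\]
The derivative $\Phi'(x)=\E[1/\{\Pi(x)+1-\gamma\}]$ is strictly decreasing, so $\Phi$ is strictly concave. If $p$ is the law of $1+\Pi(WT)$ for an independent rate $W$, then $G_p(\gamma)=1/\gamma-\E\Phi(WT)$.

When $W$ has the Gamma$(1-\gamma,1)$ law, $\Pi(Wt)$ has intensity \eqref{eq:birth} with $\alpha=\gamma$ in its natural filtration. Then $p=q_\gamma$, and $\E\Phi(WT)=1/\gamma$. Jensen's inequality gives $\E\Phi((1-\gamma)T)>1/\gamma$. The Poisson process of rate $1-\gamma$ is $(1-\gamma)$-admissible, and the law it generates has $G_p(\gamma)<0$. Hence $\alpha^*(p)<\gamma$.
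\end{proof}

\end{document}
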